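# The critical duration for unadjusted Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian targets, the asymptotic bias of unadjusted Hamiltonian Monte Carlo (uHMC) does not depend on the duration of the trajectories. We determine for which bounded durations, fixed or random, a small bias can be guaranteed for smooth targets with an $L$-Lipschitz force. The criterion is arithmetic: the durations must not all be multiples of one number $s\ge\pi/\sqrt L$. We construct a single smooth, strongly log-concave target for which uHMC has no invariant probability measure, for every fixed duration $T\ge\pi/\sqrt L$ and every step size in the linear stability range. In another example the invariant measure exists but escapes to infinity as the step size tends to zero. When the criterion holds, the Wasserstein bias at step size $\gamma$ in dimension $d$ is $O(\gamma^2\sqrt d)$ for log-Sobolev targets with limited interactions, even if all the trajectories are long.

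## 1 Introduction

Let $\mu\propto e^{-U}$ be a probability measure on $\mathbb R^d$ such that $\nabla U$ is $L$-Lipschitz. The Verlet map $\psi(q,p)=(q',p')$ with step size $\gamma$ is given by
$$v=p-\tfrac\gamma2\nabla U(q),\qquad q'=q+\gamma v,\qquad p'=v-\tfrac\gamma2\nabla U(q').$$
Let $Q_n(q,p)$ be the position component of $\psi^n(q,p)$, and let $K_n(q,\cdot)$ be the law of $Q_n(q,G)$ for a standard normal vector $G$. A *duration law* is a probability measure $\rho$ on $(0,\infty)$ with bounded support. The corresponding uHMC kernel is
$$K_{\rho,\gamma}=\int K_{\lceil t/\gamma\rceil}\,\rho(dt).$$
We write $K_{T,\gamma}$ if $\rho=\delta_T$. The asymptotic bias is the distance from $\mu$ to the invariant probability measure $\mu_{\rho,\gamma}$ of this kernel.

Durmus and Eberle [10] bound the Wasserstein bias by $O(\gamma^2\sqrt d)$ for product, finite-range and mean-field models. Their theorem allows any fixed $T$. It assumes, however, that an invariant measure exists (their hypothesis H3) and that the kernel contracts. We ask for which durations the conclusion actually holds.

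Their Gaussian benchmark suggests that the duration plays no role. If $U(q)=aq^2/2$ and $\gamma\sqrt a<2$, then
$$Q_n(q,p)=q\cos n\theta+\gamma p\,\frac{\sin n\theta}{\sin\theta},\qquad \theta=\theta(a)=2\arcsin(\gamma\sqrt a/2).\tag{1}$$
The centred normal law with variance $a^{-1}(1-a\gamma^2/4)^{-1}$ is therefore invariant for every $n$. At a resonance, $n\theta\in\pi\mathbb N$, the chain stops mixing, but this law remains invariant.

We show that the benchmark is misleading. Near a resonance, the harmonic motion almost cancels over a trajectory, whereas the Verlet kicks received at the turning points do not. A shallow dent in the potential then acts on the chain as an arbitrarily deep well. The quantity that decides whether this can happen is the *span*
$$s(\rho)=\sup\{s>0:\rho(s\mathbb N)=1\},\qquad \sup\emptyset=0 .$$
If $s(\rho)\ge\pi/\sqrt L$, strong convexity and a small step size do not even guarantee an invariant probability measure. If $s(\rho)<\pi/\sqrt L$, the bias has the same order as for Gaussian targets.

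Resonance has long been known to slow down HMC, and randomizing the duration is the usual remedy [13, 6]; see [12] for unadjusted chains. It also causes instability in multiple time step integrators [2]. The failures shown here concern the invariant measure itself, and they occur at arbitrarily small step sizes. The closest analogue is the transience of the unadjusted Langevin algorithm found by Roberts and Tweedie [17]. For strongly convex potentials and small step sizes, that phenomenon requires a force that is not Lipschitz.

Existing bias bounds for non-Gaussian targets include [4, 5, 7, 8, 9], all for short trajectories. The closest to ours is that of Camrud, Durmus, Monmarché and Stoltz [8]. They assume a log-Sobolev inequality and $T\sqrt L\le1/10$, and obtain relative entropy $O(\gamma^4d)$ for weakly interacting mean-field models. Long random durations have been studied for exact HMC [15] and for Metropolis-adjusted HMC [3], where there is no asymptotic bias. To our knowledge, neither the counterexamples nor the span criterion have appeared before.

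Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $\ell^k$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Relative entropy is denoted by $\mathcal H$, and the quadratic Wasserstein distance on $\mathcal P_2$ by $W_2$. The standard normal law is $\mathcal N$, and $\Pi=\mu\otimes\mathcal N\propto e^{-H}$, where $H(q,p)=U(q)+|p|^2/2$.

## 2 Main results

### 2.1 At and above the critical span

**Theorem 1.** *For every $L>0$ there is an even $U\in C^\infty(\mathbb R)$, with $L/4\le U''\le L$ and each higher derivative bounded, that has the following properties.*

1. *If $s(\rho)\ge\pi/\sqrt L$, $\gamma<2/\sqrt L$ and $s(\rho)/\gamma\in\mathbb N$, then $K_{\rho,\gamma}$ has no invariant probability measure.*
2. *For every $T>0$, exact HMC with duration $T$ converges to $\mu$ in total variation from almost every starting point.*

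For a fixed duration, the first statement covers all $N$ and $\gamma<2/\sqrt L$ with $N\gamma\ge\pi/\sqrt L$. Taking products gives the same conclusion in every dimension.

Assuming that the invariant measure exists does not restore consistency.

**Theorem 2.** *Let $T>0$, $a=\pi^2/T^2$ and $0<\delta<a$. There is $U\in C^\infty(\mathbb R)$, with $|U''-a|\le\delta$ and each higher derivative bounded, such that $K_{T,T/N}$ has a unique invariant probability measure for all large $N$, and*
$$\lim_{N\to\infty}\mu_{T,T/N}([-N,N])=0 .$$

As the step size tends to zero, the total variation bias thus tends to $1$ and the Wasserstein bias tends to infinity.

### 2.2 Below the critical span

**A1.** $U\in C^4(\mathbb R^d)$, $\|\nabla^2U\|\le L$, and for all $i$ and $x$,
$$\sum_{j,k}|\partial_{ijk}U(x)|\le M,\qquad \sum_{j,k,l}|\partial_{ijkl}U(x)|\le M .$$

**A2.** For some $\alpha>0$, $\mu$ satisfies the log-Sobolev inequality
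$$2\alpha\,\mathcal H(\nu|\mu)\le\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$

**Theorem 3.** *Assume A1, A2 and $s(\rho)<\pi/\sqrt L$. There are $\bar\gamma,c,C>0$, depending only on $L,M,\alpha,\rho$, such that for $\gamma\le\bar\gamma$ the kernel $K_{\rho,\gamma}$ has a unique invariant probability measure, and*
$$W_2(\mu_{\rho,\gamma},\mu)\le C\gamma^2\sqrt d .$$
*Moreover, for every $\nu$ with $\mathcal H(\nu|\mu)<\infty$,*
$$\mathcal H(\nu K_{\rho,\gamma}|\mu)\le\mathcal H(\nu|\mu)-c\,W_2^2(\nu,\mu)+C\gamma^4d .\tag{2}$$

The potential of Theorem 1 satisfies A1 and A2, so the condition on the span is necessary as well as sufficient. The Gaussian example shows that the order $\gamma^2\sqrt d$ is sharp.

The chain in Theorem 3 need not use any short trajectory. The proof produces one by time reversal. If a long trajectory dissipates little entropy, then the momentum at its end is nearly Gaussian, so the phase-space law is nearly symmetric in time about that instant. Composing these reflections leads to a time below $\pi/\sqrt L$, where the triangle inequality trick of [10] applies.

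## 3 Examples and discussion

### 3.1 Intensive quantities in high dimension

Assumption A1 holds uniformly in $d$ for product models, models with interactions on graphs of bounded degree, and mean-field pair interactions. It suffices that the individual terms have uniformly bounded derivatives of orders two to four.

Let $\bar x=d^{-1}\sum_ix_i$. Below the critical span, Theorem 3 gives a bias $O(\gamma^2)$, uniformly in $d$, for an intensive observable such as $|\bar x|$. At and above the critical span, discretization can create a spurious phase in a strongly convex model.

**Proposition 4.** *Let $T\ge\pi/\sqrt L$, $\gamma=T/N<2/\sqrt L$ and $\delta>0$. There are $a>0$ and a smooth even function $f$ with $\|f'\|_{C^3}\le\delta$ such that*
$$U(x)=\tfrac a2|x|^2+d\,f(\bar x)$$
*satisfies $\frac L4I\preceq\nabla^2U\preceq LI$ and A1 with $M=\delta$, for every $d$. The kernel $K_{T,\gamma}$ has a unique invariant probability measure, and as $d\to\infty$,*
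$$\int|\bar x|\,d\mu\to0,\qquad \mu_{T,\gamma}(|\bar x|\le1/2)\to0 .$$

### 3.2 Choosing the duration

Every duration law with a non-atomic component has span zero, so Theorem 3 applies to it. This includes the uniform law on any interval $[T_1,T_2]$ with $0<T_1<T_2$.

Two durations can also suffice, but their values matter. For $L=1$, a fair choice between $99$ and $102$ has span $3$ and falls under Theorem 3. A fair choice between $4$ and $8$ has span $4$ and falls under Theorem 1.

### 3.3 Comparison with Metropolis adjustment

Exact and Metropolis-adjusted HMC preserve $\mu$ at every duration, so a resonance can only impair their mixing. For uHMC it can also displace or destroy the invariant measure.

The wells responsible for this lie far in the tails of $\mu$, and we do not claim that a chain started in the bulk finds them quickly. We also do not quantify how the constants in Theorem 3 depend on $\rho$.

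## 4 Proofs

We use the following standard facts [14].

- For a Feller kernel, every weak limit of Cesàro averages of the iterates is invariant.
- A Lebesgue-irreducible kernel has at most one invariant probability measure. If it has one and is aperiodic, then it converges to it in total variation from almost every point.

A $C^1$ map of $\mathbb R^d$ sends null sets to null sets. Hence, if the final position is a surjective $C^1$ function of the momentum, then a single transition charges every set of positive Lebesgue measure. If this holds at every starting point, the kernel is Lebesgue-irreducible and aperiodic.

### 4.1 Resonant wells

In this subsection $d=1$ and $\Lambda=32L$. Fix $N,m\in\mathbb N$, $\gamma<2/\sqrt L$ and $a\in(0,L)$ such that $\theta_0=\theta(a)$ satisfies $N\theta_0\in\pi\mathbb N$.

**Lemma 5.** *There is an even smooth potential $u$, with $\|u''-a\|_{C^2}$ as small as desired and $u''$ constant on $[0,\frac12]$ and on $[\frac32,\infty)$, for which the following holds. There are $r\in(0,\frac14)$, $\kappa\in(0,1)$ and $k\in\mathbb N$ such that, with*
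$$V(x)=\Lambda\min\{1,\ \big||x|-1\big|/r\},$$
*the Verlet maps of $u$ satisfy, for each $n\in\{N,2N,\dots,mN\}$:*

*(i) If $\big||x|-1\big|\le r$ and $p\in\mathbb R$, then*
$$V(Q_n(x,p))\le(1-\kappa)V(x)+\kappa\Lambda/4+p^2 .$$

*(ii) If $|x_0|\le\frac12$, then there are $p_1,\dots,p_k$ with $\sum p_i^2\le5L$ such that the points $x_i=Q_n(x_{i-1},p_i)$ satisfy $V(x_k)\le\Lambda/4$.*

*Proof.* The numbers $\cos j\theta_0$ take finitely many values. Choose $r\in(0,\frac14)$ so that
$$(1+r)|\cos j\theta_0|<1-4r\quad\text{whenever } j\theta_0\notin\pi\mathbb Z .$$
Let $\phi$ be even and smooth, with $\phi'=0$ where $\big||x|-1\big|\ge2r$, with $\phi'(x)=x-1$ for $|x-1|\le r$, and with $\phi'\le0$ on $[0,1]$. Set
$$\theta=\theta_0+\epsilon,\qquad a_\epsilon=4\gamma^{-2}\sin^2(\theta/2),\qquad u(x)=\tfrac12a_\epsilon x^2+\epsilon A\phi(x).\tag{3}$$
We first choose $A>0$ and then let $\epsilon\downarrow0$. The constants in $O(\cdot)$ may depend on $A$. Clearly $\|u''-a\|_{C^2}=O(\epsilon)$.

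The positions $q_j=Q_j(x,p)$ satisfy
$$q_{j+1}-2q_j\cos\theta+q_{j-1}=-\gamma^2\epsilon A\phi'(q_j).$$
Put $\omega_0=\frac12$ and $\omega_j=1$ for $j\ge1$. Variation of constants gives, for every $l\ge1$,
$$q_l=x\cos l\theta+\frac{\gamma}{\sin\theta}\Big[p\sin l\theta-\gamma\epsilon A\sum_{j=0}^{l-1}\omega_j\sin((l-j)\theta)\,\phi'(q_j)\Big].\tag{4}$$

Suppose that $|x|\le1+r$ and $|p|\le p_*:=r\sin\theta_0/\gamma$, and let $0\le j<n$. There are two cases.

- If $j\theta_0\notin\pi\mathbb Z$, then $|q_j|\le1-3r+O(\epsilon)$, so $\phi'(q_j)=0$.
- If $\sigma_j:=\cos j\theta_0=\pm1$, then $q_j=\sigma_jx+O(\epsilon)$, so $\phi'(q_j)=\sigma_j\phi'(x)+O(\epsilon)$. Also $\sin((n-j)\theta)=\sigma_n\sigma_j\sin((n-j)\epsilon)$, where $\sigma_n=\cos n\theta_0=\pm1$.

Inserting this in (4) gives, uniformly in these $x$ and $p$,
$$\sigma_nq_n=x+h_np-\epsilon^2\big(\tfrac12n^2x+Ab_n\phi'(x)\big)+O(\epsilon^3),\tag{5}$$
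where
$$h_n=\frac{\gamma\sin n\epsilon}{\sin\theta},\qquad b_n=\frac{\gamma^2}{\sin\theta_0}\sum_{\substack{0\le j<n\\ j\theta_0\in\pi\mathbb Z}}\omega_j(n-j)\ \ge\ b:=\frac{\gamma^2N}{2\sin\theta_0}.$$
Put $\kappa=\epsilon^2Ab$. Since $Q_n(-x,-p)=-Q_n(x,p)$, it suffices to consider $x\ge0$.

(i) Let $|x-1|\le r$ and $|p|\le p_*$. For small $\epsilon$, (5) yields
$$\big||q_n|-1\big|\le(1-\kappa)|x-1|+h_n|p|+n^2\epsilon^2 .$$
Multiplying by $\Lambda/r$ and using Young's inequality, we obtain
$$V(q_n)\le(1-\kappa)V(x)+p^2+\frac{\Lambda^2h_n^2}{4r^2}+\frac{\Lambda n^2\epsilon^2}{r}.$$
The last two terms sum to at most $C_1\epsilon^2$, where $C_1$ **does not depend on $A$**. The choice $A=4C_1/(\Lambda b)$ gives (i) in this case.

If $p_*\le|p|\le\sqrt\Lambda$, then (4) gives $\sigma_nq_n=x+O(\epsilon)$. Hence $V(q_n)\le(1-\kappa)V(x)+p_*^2$ for small $\epsilon$. If $p^2\ge\Lambda$, then (i) follows from $V\le\Lambda$.

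(ii) For $0\le x\le1$, use the momentum $p=2n\epsilon\sin\theta_0/\gamma$. Then $h_np=2n^2\epsilon^2+O(\epsilon^3)$. By (5) and $\phi'(x)\le0$,
$$n^2\epsilon^2\le|q_n|-|x|\le O(\epsilon^2).$$
For negative $x$, use $-p$. After at most $1+(n\epsilon)^{-2}$ transitions, $|x|$ lies in $[1,1+O(\epsilon^2)]$, where $V\le\Lambda/4$. Since $\sin\theta_0\le\gamma\sqrt a$, the squares of the momenta sum to at most $4a(1+n^2\epsilon^2)\le5L$.

By (i), zero momenta preserve $\{V\le\Lambda/4\}$. We can therefore extend all these sequences to a common length $k$. ∎

Part (ii) bounds the cost of entering the well at $|x|=1$, and part (i) makes it more costly to leave. Dilating the potential turns this into a small-noise comparison in the spirit of Freidlin and Wentzell [11].

**Lemma 6.** *For $u$ as in Lemma 5, there is $\delta>0$ with the following property. Suppose that $R\ge1/\delta$, that $|\gamma'-\gamma|<\delta$, and that $U\in C^2(\mathbb R)$ satisfies*
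$$|U'(Rx)/R-u'(x)|\le\delta\qquad\text{for }|x|\le1/\delta.\tag{6}$$
*If $\rho$ is concentrated on $\{N\gamma',\dots,mN\gamma'\}$, then every invariant probability measure $\nu$ of the kernel $K_{\rho,\gamma'}$ for $U$ satisfies*
$$\nu([-R/2,R/2])\le1/R .$$

*Proof.* In the variable $x=q/R$, a transition is $x\mapsto\tilde Q_n(x,G/R)$. Here $\tilde Q_n$ uses the force $-U'(Rx)/R$ and the step size $\gamma'$. Call the resulting kernel $K$. Since $u'$ is Lipschitz, induction over the Verlet steps shows that $\tilde Q_n\to Q_n$ uniformly on compact sets as $\delta\to0$. The convergence is uniform over the admissible $U,R,\gamma'$.

For small $\delta$, this has two consequences.

First, (i) holds for $\tilde Q_n$ with $\kappa\Lambda/2$ in place of $\kappa\Lambda/4$, because only $p^2\le\Lambda$ needs to be checked.

Second, there is a fixed $\delta_0>0$ such that all momenta within $\delta_0$ of those in (ii) have sum of squares at most $6L$ and lead under $\tilde Q_n$ to $\{V\le\Lambda/2\}$. Some value of $n$ has probability at least $1/m$. Hence, for $|x|\le\frac12$ and large $R$,
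$$K^k(x,\{V\le\Lambda/2\})\ge\Big(\frac{2\delta_0R}{m\sqrt{2\pi}}\Big)^ke^{-3LR^2}\ge e^{-3LR^2}.\tag{7}$$

Let $F=e^{R^2V/4}$, whose maximum is $e^{8LR^2}$. Since $\mathbb Ee^{G^2/4}=\sqrt2$, for $\big||x|-1\big|\le r$ we have
$$KF\le\sqrt2\,F^{1-\kappa}e^{4\kappa LR^2}\le F+2^{1/(2\kappa)}e^{4LR^2}.$$
Elsewhere $F$ is maximal, so $KF\le F$. Thus $K^kF-F\le C_2e^{4LR^2}$ everywhere, with $C_2=k2^{1/(2\kappa)}$.

On $[-\frac12,\frac12]$ the function $F$ is maximal, and (7) gives
$$K^kF-F\le-e^{-3LR^2}\big(e^{8LR^2}-e^{4LR^2}\big)\le-\tfrac12e^{5LR^2}.$$
The bounded function $K^kF-F$ has mean zero under any invariant probability measure. Therefore $\nu([-R/2,R/2])\le2C_2e^{-LR^2}$, which is at most $1/R$ if $\delta$ is small enough. ∎

### 4.2 Proofs of Theorems 1 and 2 and Proposition 4

We place the wells at widely separated scales.

**Lemma 7.** *Let $I\subset(0,L]$ be an interval and let $\delta_i>0$. Let $u_i$ be even smooth functions such that $u_i''$ takes values in $I$ and is constant on $[0,\frac12]$ and on $[\frac32,\infty)$. Then there are numbers $R_i\ge\max(2i,1/\delta_i)$ and an even smooth $U$ such that (6) holds for every triple $(u_i,\delta_i,R_i)$. Moreover, $U''$ takes values in $I$ and each higher derivative is bounded. If $u_i''\to a$ uniformly, then $U''(q)\to a$ as $|q|\to\infty$.*

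*Proof.* Set $U'(0)=0$, and start with $U''=u_1''(0)$ on $[0,1]$. Suppose that $U''$ is defined on $[0,S]$ and is constant near $S$.

On $[S,S+1]$, interpolate to $u_i''(0)$ using a fixed smooth monotone profile that is constant near its endpoints. For a large $R_i\ge2(S+1)$, set
$$U''(q)=u_i''(q/R_i)\quad\text{on }[S+1,S'],\qquad S'=R_i\max(2,1/\delta_i).$$
On $[0,S']$ we have $|U'(q)-R_iu_i'(q/R_i)|\le L(S+1)$. This gives (6) once $R_i\ge L(S+1)/\delta_i$.

We also take $R_i\ge\max(2i,1/\delta_i)$, and so large that $R_i^{-j}\|u_i^{(j+2)}\|_\infty\le1$ for $1\le j\le i$. Continuing from $S'$ and extending evenly gives all the stated properties. ∎

*Proof of Theorem 1.* Let $\gamma<2/\sqrt L$ and $N\gamma\sqrt L\ge\pi$. Then $N\theta(L)>\pi$. Let $j\pi$ be the largest multiple of $\pi$ strictly below $N\theta(L)$. Since $j\ge1$ and $\arcsin$ is strictly convex on $[0,1]$,
$$N\theta(L/4)<\tfrac12N\theta(L)\le j\pi<N\theta(L).$$
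Hence $N\theta(a)=j\pi$ for some $a\in(L/4,L)$.

For every $m$, Lemmas 5 and 6 now provide a potential $u$ with $L/4<u''<L$ and an interval $(\gamma-\delta,\gamma+\delta)$ of step sizes. For each pair $(N,m)$, countably many of these intervals cover all admissible $\gamma$.

List the corresponding pairs $(u,\delta)$ in one sequence in which each occurs infinitely often. Include also the pairs $(ax^2/2,\,1/l)$ for rational $a\in(L/4,L)$ and $l\in\mathbb N$. Let $U$ be given by Lemma 7.

Under the hypotheses of part 1, $\rho$ is concentrated on $\{N\gamma,\dots,mN\gamma\}$, where $N=s(\rho)/\gamma$ and $m$ is finite. By Lemma 6, an invariant probability measure would satisfy $\nu([-R_i/2,R_i/2])\le1/R_i$ for infinitely many $i$. This is impossible.

For part 2, choose a rational $a\in(L/4,L)$ with $\sin(T\sqrt a)\ne0$. Let $q_T(q,p)$ be the position along the exact flow. Along the scales belonging to $ax^2/2$, continuous dependence of the flow on the force gives
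$$q_T(q,\pm R_i)/R_i\to\pm\sin(T\sqrt a)/\sqrt a .$$
Thus $p\mapsto q_T(q,p)$ is onto for every $q$. Exact HMC is therefore irreducible and aperiodic, and it preserves $\mu$. ∎

*Proof of Theorem 2.* Take $L=a+\delta$. For $\gamma=T/N$, the curvature
$$a_N=4N^2T^{-2}\sin^2\frac{\pi}{2N}$$
satisfies $N\theta(a_N)=\pi$, and $a_N\to a$. For all large $N$, apply Lemmas 5 and 6 with $m=1$ and $|u_N''-a_N|\le1/N$. Join these potentials by Lemma 7, taking $R_N\ge2N$. Every invariant probability measure of $K_{T,T/N}$ then gives $[-N,N]$ mass at most $1/(2N)$.

Now fix $N$. Since $U'(q)=aq+o(|q|)$, formula (1) holds for $U$ up to an error $o(|q|+|p|)$. Here $N\theta(a)=2N\arcsin(\pi/(2N))\in(\pi,2\pi)$.

It follows that $\mathbb E|Q_N(q,G)|\le\lambda|q|+C$ for some $\lambda<1$. The Cesàro averages are thus tight, which gives existence. It also follows that $Q_N(q,\cdot)$ is onto, which gives uniqueness. ∎

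*Proof of Proposition 4.* Choose a resonant curvature in $(L/4,L)$ as in the proof of Theorem 1. Take $u$ from (3) with $m=1$, and set $a=a_\epsilon$ and $f=\epsilon A\phi$.

The Hessian of $U$ has eigenvalues $a$ and $u''(\bar x)$. The sums in A1 equal $|f'''(\bar x)|$ and $|f^{(4)}(\bar x)|$. The stated derivative bounds therefore hold for small $\epsilon$. Symmetry and strong convexity give $\int\bar x^2\,d\mu\le4/(Ld)$.

The coordinate $q=\sqrt d\,\bar x$ performs uHMC for the potential $R^2u(q/R)$, with $R=\sqrt d$. The orthogonal coordinates follow (1). Formula (1) also holds for $q$ up to a bounded error, and $N\theta\notin\pi\mathbb Z$. Existence and uniqueness follow as in Theorem 2. For large $d$, Lemma 6 gives $\mu_{T,\gamma}(|\bar x|\le\frac12)\le d^{-1/2}$. ∎

### 4.3 Estimates for the Verlet scheme

From now on we assume the hypotheses of Theorem 3 and put $\beta=\gamma^2\sqrt d$. All constants, and the meaning of "small $\gamma$", depend only on $L,M,\alpha,\rho$.

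The map $\psi$ preserves volume, and $\psi^{-1}=\mathsf S\psi\mathsf S$, where $\mathsf S(q,p)=(q,-p)$. Both $\psi$ and $\psi^{-1}$ are $(1+C\gamma)$-Lipschitz.

By Cauchy–Schwarz, $|D^3U[u,v]|^2\le M\sum_{ijk}|\partial_{ijk}U|\,u_j^2v_k^2$. This, the analogous bounds for the other contractions, and Hölder's inequality give
$$|D^3U[u,v]|\le M\|u\|_4\|v\|_4,\qquad |D^4U[u,u,u]|\le M\|u\|_6^3,\qquad \|D^3U[u]\|_F\le M|u|.\tag{8}$$
The $\ell^4$ and $\ell^6$ norms are used for the same purpose in [8].

We need two results of Otto and Villani [16, Theorem 1 and its proof]. First, a log-Sobolev inequality with constant $\alpha$ implies Talagrand's inequality $W_2^2\le2\mathcal H/\alpha$. This applies to $\mu$, $\mathcal N$ and $\Pi$, with constants $\alpha$, $1$ and $\min(\alpha,1)$.

Second, let $\nu_t$ be the law of the overdamped Langevin diffusion for $\mu$, started from a law $\nu$ of finite relative entropy. Then $h_t=\mathcal H(\nu_t|\mu)$ decreases continuously to zero, and
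$$W_2(\nu,\nu_t)\le\sqrt{2/\alpha}\,\big(\sqrt{h_0}-\sqrt{h_t}\big).\tag{9}$$

**Lemma 8.** *Let $\gamma\le1$ and $0\le n\gamma\le T_0$. If $\mathcal H(\eta|\Pi)<\infty$ and $w=W_2(\eta,\Pi)$, then*
$$\mathcal H(\psi^n_\#\eta|\Pi)\le\mathcal H(\eta|\Pi)+C(\gamma w^2+\beta w+\beta^2),$$
*where $C$ may also depend on $T_0$.*

*Proof.* Write $g=\nabla U$ and $\Delta=H\circ\psi-H$. For $z=(x,p)$, put $v=p-\frac\gamma2g(x)$ and $y=x+\gamma v$. In the coordinates $(x,v)$,
$$\Delta=U(y)-U(x)-\tfrac\gamma2\langle v,g(x)+g(y)\rangle+\tfrac{\gamma^2}8\big(|g(y)|^2-|g(x)|^2\big).$$
Its partial gradients in these coordinates are
$$\nabla_x\Delta=\big[g(y)-g(x)-\tfrac\gamma2(Dg(x)+Dg(y))v\big]+\tfrac{\gamma^2}4\big[Dg(y)g(y)-Dg(x)g(x)\big],$$
$$\nabla_v\Delta=\tfrac\gamma2\big[g(y)-g(y-\gamma v)-\gamma Dg(y)v\big]+\tfrac{\gamma^3}4Dg(y)g(y).$$

Take a reference point $z_0$ with coordinates $(x_0,v_0)$, and define
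$$\Gamma(z_0)=|v_0|+|g(x_0)|+\|v_0\|_4^2+\|g(x_0)\|_4^2+\|v_0\|_6^3 .$$
At a point $(x,v_0)$, the first bracket in $\nabla_x\Delta$ is a trapezoidal error. By (8), its norm is at most $C\gamma^3\|v_0\|_6^3$. The second bracket equals
$$Dg(y)\big(g(y)-g(x)\big)+\big(Dg(y)-Dg(x)\big)g(x_0)+\big(Dg(y)-Dg(x)\big)\big(g(x)-g(x_0)\big).$$
Using (8) for the middle term, we obtain
$$|\nabla_x\Delta(x,v_0)|\le C\gamma^3\Gamma(z_0)+C\gamma^2|x-x_0| .$$

For fixed $y$, the bracket in $\nabla_v\Delta$ is $2L\gamma$-Lipschitz in $v$. At $v_0$ its norm is at most $M\gamma^2\|v_0\|_4^2$. Hence
$$|\nabla_v\Delta(x,v)|\le C\gamma^3\Gamma(z_0)+C\gamma^2\big(|x-x_0|+|v-v_0|\big).$$
Integrating from $(x_0,v_0)$ to $(x,v_0)$ and then to $(x,v)$ gives
$$|\Delta(z)-\Delta(z_0)|\le C\gamma^3\Gamma(z_0)|z-z_0|+C\gamma^2|z-z_0|^2.\tag{10}$$

For $k=2,4,6$, integration by parts gives
$$\int(\partial_iU)^k\,d\mu\le(k-1)L\int(\partial_iU)^{k-2}\,d\mu .$$
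Thus $\int\Gamma^2d\Pi\le Cd$.

The density of $\psi_\#\Pi$ with respect to $\Pi$ is $e^{\Delta\circ\psi^{-1}}$. The log-Sobolev inequality and (10) imply
$$\int\Delta\,d\Pi=\mathcal H(\psi_\#\Pi|\Pi)\le C\int|\nabla\Delta|^2d\Pi\le C\gamma^2\beta^2 .$$
By Talagrand's inequality, $W_2(\psi_\#\Pi,\Pi)\le C\gamma\beta$. Since $\psi$ is $(1+C\gamma)$-Lipschitz, the laws $\eta_j=\psi^j_\#\eta$ satisfy $W_2(\eta_j,\Pi)\le C(w+\beta)$ for $0\le j\le n$.

Applying (10) to an optimal coupling of $\eta_j$ and $\Pi$ yields
$$\int\Delta\,d\eta_j\le C\gamma^2\beta^2+C\gamma\beta(w+\beta)+C\gamma^2(w+\beta)^2 .$$
By volume preservation, the left side equals $\mathcal H(\eta_{j+1}|\Pi)-\mathcal H(\eta_j|\Pi)$. Summing over $j<n\le T_0/\gamma$ proves the lemma. ∎

The next lemma combines the one-shot coupling of [4, 5] with a shift of the initial law, as in the shifted composition rule of [1]. We need it on the whole range of times below $\pi/\sqrt L$.

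**Lemma 9.** *Fix $0<\tau_1\le\tau_2<\pi/\sqrt L$. For small $\gamma$ and $n\gamma\in[\tau_1,\tau_2]$, the map $Q_n(x,\cdot)$ is a diffeomorphism of $\mathbb R^d$ for every $x$, and*
$$W_2(\nu K_n^j,\mu)\le Ce^{-cj}W_2(\nu,\mu)+C\beta\qquad(\nu\in\mathcal P_2,\ j\ge1).$$
*The constants and the bound on $\gamma$ may also depend on $\tau_1,\tau_2$.*

*Proof.* *Step 1: inverting the momentum.* Let $\xi_j=Q_j(x,p)-Q_j(x,p')$. Then $\xi_0=0$ and $\xi_1=\gamma(p-p')$. The second differences $\xi_j''=\gamma^{-2}(\xi_{j+1}-2\xi_j+\xi_{j-1})$ satisfy $|\xi_j''|\le L|\xi_j|$. Write $\|\xi\|^2=\gamma\sum_{j=1}^{n-1}|\xi_j|^2$.

The sequence $\zeta_j=\xi_j-(j/n)\xi_n$ vanishes at both ends. The lowest eigenvalue of the discrete Dirichlet Laplacian is $\lambda=4\gamma^{-2}\sin^2(\pi/(2n))$. Since $\tau_2<\pi/\sqrt L$, we have $\lambda\ge L+c$ for small $\gamma$. Hence
$$\lambda\|\zeta\|\le\|\xi''\|\le L\|\zeta\|+C|\xi_n|,$$
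and so $\|\xi\|\le C|\xi_n|$. The identity
$$\xi_n=n\xi_1+\gamma^2\sum_{j=1}^{n-1}(n-j)\xi_j''$$
now gives $|p-p'|\le C|\xi_n|$. Thus $Q_n(x,\cdot)$ is bi-Lipschitz and $C^1$. Its image is open and closed, so it is a diffeomorphism.

*Step 2: changing the starting point.* Given $x,x'$, define $\Phi$ by $Q_n(x',\Phi(p))=Q_n(x,p)$. Step 1 gives $|\Phi(p)-p|\le C|x-x'|$. It also shows that
$$J=D\Phi(p)=\partial_pQ_n(x',\Phi(p))^{-1}\,\partial_pQ_n(x,p)$$
has singular values $s_i\in[1/C,C]$.

The matrix $D\psi^n$ is a product of $3n$ shears of norm at most $1+C\gamma$. Their only non-constant blocks are the matrices $-\frac\gamma2\nabla^2U(q_j)$. Telescoping and (8) give
$$\|D\psi^n(z)-D\psi^n(z')\|_F\le C|z-z'| .$$
Therefore $\|J-I\|_F\le C|x-x'|$.

A change of variables and Gaussian integration by parts yield
$$\mathcal H(\Phi_\#\mathcal N|\mathcal N)=\int\Big[\tfrac12|\Phi(p)-p|^2+\operatorname{tr}(J-I)-\log|\det J|\Big]\,\mathcal N(dp).$$
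Since $\operatorname{tr}(J-I)\le\frac12\operatorname{tr}(J^{\mathsf T}J-I)$, the last two terms sum to at most
$$\tfrac12\sum_i\big(s_i^2-1-\log s_i^2\big)\le C\|J^{\mathsf T}J-I\|_F^2\le C|x-x'|^2 .$$
Thus $\mathcal H(\Phi_\#\mathcal N|\mathcal N)\le B|x-x'|^2$ for a constant $B$.

*Step 3: entropy contraction.* Let $(X,X')$ be an optimal coupling of $\nu$ and a law $\nu'$ of finite relative entropy. Let $G\sim\mathcal N$ be independent of this pair, and let $\eta$ be the law of $(X',\Phi_{X,X'}(G))$. The position marginal of $\psi^n_\#\eta$ is $\nu K_n$. By the chain rule and convexity,
$$\mathcal H(\eta|\Pi)\le\mathcal H(\nu'|\mu)+BW_2^2(\nu,\nu').$$
Lemma 8, with Talagrand's and Young's inequalities, now gives for $\epsilon\in(0,1)$
$$\mathcal H(\nu K_n|\mu)\le(1+\epsilon+C\gamma)\big[\mathcal H(\nu'|\mu)+BW_2^2(\nu,\nu')\big]+C\beta^2/\epsilon .$$
The choice $\nu'=\mu$ shows that
$$\mathcal H(\nu K_n|\mu)\le CW_2^2(\nu,\mu)+C\beta^2.\tag{11}$$

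If $h_0=\mathcal H(\nu|\mu)$ is finite, choose instead $\nu'=\nu_t$ with $\sqrt{h_t}=\vartheta\sqrt{h_0}$, where $\vartheta=2B/(2B+\alpha)<1$. By (9), the bracket is at most
$$\big[\vartheta^2+(2B/\alpha)(1-\vartheta)^2\big]h_0=\vartheta h_0 .$$
Fixing a small $\epsilon$ and taking $\gamma$ small, we get
$$\mathcal H(\nu K_n|\mu)\le(1-c)\mathcal H(\nu|\mu)+C\beta^2.\tag{12}$$
To conclude, apply (11) once, then (12) $j-1$ times, and then Talagrand's inequality. ∎

### 4.4 Proof of Theorem 3

*Step 1: a short combination of durations.* There are $t_0,\dots,t_k\in\operatorname{supp}\rho$, with repetitions allowed, and signs $\sigma_i$ such that
$$t_0+2\sum_{i=1}^k\sigma_it_i\in(0,\pi/\sqrt L).$$
Indeed, let $\mathbb G$ be the additive group generated by $\operatorname{supp}\rho$. If $\mathbb G$ is dense, then so is $t_0+2\mathbb G$ for any $t_0$. Otherwise $\mathbb G=s(\rho)\mathbb Z$. The support then contains an odd multiple $t_0$ of $s(\rho)$, and $s(\rho)\in t_0+2\mathbb G$.

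We can therefore fix neighbourhoods $I_i$ of $t_i$ and numbers $0<\tau_1<\tau_2<\pi/\sqrt L$ with the following property. For small $\gamma$, and for $N_i=\lceil t_i'/\gamma\rceil$ with $t_i'\in I_i$,
$$n:=N_0+2\sum_{i=1}^k\sigma_iN_i\quad\text{satisfies}\quad n\gamma\in[\tau_1,\tau_2].\tag{13}$$
Each $I_i$ has positive $\rho$-measure.

*Step 2: dissipation.* Let $\mathcal H(\nu|\mu)<\infty$ and $w=W_2(\nu,\mu)$. Define
$$\eta_j=\psi^j_\#(\nu\otimes\mathcal N)\quad(j\in\mathbb Z),\qquad D_N=\mathcal H\big(\eta_N\,\big|\,\nu K_N\otimes\mathcal N\big),\qquad D=\int D_{\lceil t/\gamma\rceil}\,\rho(dt).$$
The chain rule gives $\mathcal H(\eta_N|\Pi)=\mathcal H(\nu K_N|\mu)+D_N$. By convexity and Lemma 8, $D$ is finite and
$$\mathcal H(\nu K_{\rho,\gamma}|\mu)\le\mathcal H(\nu|\mu)-D+C(\gamma w^2+\beta w+\beta^2).\tag{14}$$

*Step 3: reflections.* Choose the $N_i$ in (13) so that $D_{N_i}\le D/\rho(I_i)$. Talagrand's inequality for the conditional law of the momentum gives
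$$W_2(\eta_{N_i},\nu K_{N_i}\otimes\mathcal N)\le C\sqrt D .$$
The second measure is invariant under $\mathsf S$, and $\mathsf S_\#\eta_j=\eta_{-j}$. Hence $W_2(\eta_{N_i},\eta_{-N_i})\le C\sqrt D$. Applying powers of $\psi$ gives
$$W_2(\eta_{j\pm2N_i},\eta_j)\le C\sqrt D$$
as long as $|j|\gamma$ stays bounded.

Use this estimate $k$ times, starting from $j=N_0$. With $\nu'=\nu K_{N_0}$, we obtain
$$W_2(\eta_n,\nu'\otimes\mathcal N)\le C\sqrt D .\tag{15}$$
Taking position marginals in (15) gives $W_2(\nu K_n,\nu')\le C\sqrt D$. The map $\psi^n\mathsf S$ sends $\eta_n$ to $\eta_0$. Applying it to (15) before taking marginals gives $W_2(\nu,\nu'K_n)\le C\sqrt D$.

By synchronous coupling, $K_n$ is $C$-Lipschitz for $W_2$. Therefore
$$W_2(\nu,\nu K_n^2)\le C\sqrt D .$$

*Step 4: the triangle inequality.* Fix an even $j$ for which the factor $Ce^{-cj}$ in Lemma 9 is at most $\frac12$. Telescoping the last estimate gives $W_2(\nu,\nu K_n^j)\le C\sqrt D$. Thus
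$$w\le W_2(\nu,\nu K_n^j)+W_2(\nu K_n^j,\mu)\le C\sqrt D+\tfrac12w+C\beta .$$
It follows that $D\ge cw^2-C\beta^2$. Inserting this in (14), and using Young's inequality for $\beta w$, proves (2) for small $\gamma$.

*Step 5: existence and the bias bound.* Summing (2) along the chain started from $\mu$ gives
$$\frac1l\sum_{j=0}^{l-1}W_2^2(\mu K_{\rho,\gamma}^j,\mu)\le C\beta^2\qquad(l\ge1).$$
By convexity of $W_2^2$, the Cesàro averages lie within distance $C\beta$ of $\mu$, so they are tight. Any weak limit is invariant. By lower semicontinuity, it satisfies the same bound.

*Step 6: uniqueness.* Choose the $N_i$ in (13) to have positive probability. Consider $2k+1$ transitions from $x$ with step numbers $N_0,N_1,N_1,\dots,N_k,N_k$. Their endpoint is a $C^1$ function of the $2k+1$ momenta.

Since $\psi^{-N}=\mathsf S\psi^N\mathsf S$, we can take each new momentum to be plus or minus the preceding final momentum in such a way that the endpoint equals $Q_n(x,p)$, where $p$ is the first momentum. By Lemma 9, this is a diffeomorphism in $p$. Every $y\in\mathbb R^d$ is therefore attained at a point where the endpoint map is a submersion.

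Hence $K_{\rho,\gamma}^{2k+1}(x,\cdot)$ dominates a positive multiple of Lebesgue measure on a neighbourhood of each $y$. The kernel is Lebesgue-irreducible, and its invariant probability measure is unique. ∎
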